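\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Series of convex functions: norm convergence of subdifferentials,
Fr\'echet differentiability and the conjugate formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extending work of Zheng, Vall\'ee and Z\u{a}linescu wrote the subdifferential of a countable sum $f$ of convex functions as a weak$^*$ convergent series, and its conjugate as a countable inf-convolution on $\partial f(\operatorname{int}(\dom f))$. We strengthen both results. The weak$^*$ topology can be replaced by the norm topology for all absolutely convergent series exactly when the underlying Banach space has no complemented copy of $\ell_1$. These are also exactly the spaces in which Fr\'echet differentiability always passes from the terms to the sum. The conjugate formula always extends to the relative interior of $\dom f^*$ exactly when the space is reflexive. We settle the two questions of Vall\'ee and Z\u{a}linescu and give an application to entropy minimization.
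\end{abstract}

\textbf{Key words:} Series of convex functions, inf-convolution, Fr\'echet differentiability, $(V^*)$-set, reflexivity, entropy minimization.

\section{Introduction}

The partition function of a system with countably many states is a series of convex functions. To justify the usual entropy computations one has to differentiate this series and to find its conjugate. With this motivation, Vall\'ee and Z\u{a}linescu \cite{VZ} studied proper convex functions $f,f_n$ on a locally convex space $E$ such that $f=\sum_{n\ge1}f_n$ pointwise and
\begin{equation}
\Omega:=\operatorname{int}(\dom f)\neq\emptyset,\qquad f\text{ and all }f_n\text{ are continuous on }\Omega. \tag{H}
\end{equation}
They proved \cite[Th.~9, Prop.~15]{VZ} that
\begin{equation}
\partial f(x)=w^*\text{-}\sum_{n\ge1}\partial f_n(x)\quad\forall x\in\Omega, \label{sub}
\end{equation}
which is due to Zheng \cite{Zhe} in Banach spaces, and that for $x^*\in\partial f(\Omega)$ one has, with attained infimum,
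\begin{equation}
f^*(x^*)=G(x^*),\quad\text{where }\ G(x^*):=\inf\bigg\{\sum_{n\ge1}f_n^*(x_n^*)\ \Big|\ x_n^*\in\dom f_n^*,\ x^*=w^*\text{-}\sum_{n\ge1}x_n^*\bigg\}. \label{conj}
\end{equation}
Norm convergence in (\ref{sub}) is obtained in \cite[Th.~10]{VZ} when $\sum f_n$ converges uniformly on a nonempty open set. Two questions are asked there. Is $f$ Fr\'echet differentiable at $x\in\Omega$ when all the $f_n$ are? For $E=\mathbb{R}^p$, with (H) not assumed, is $f^*=G$ on $\operatorname{int}(\dom f^*)$?

The closest later result we know is that of Correa, Hantoute and P\'erez-Aros \cite[Th.~2]{CHP}. It extends (\ref{sub}) to $\varepsilon$-subdifferentials at all points, still with weak$^*$ sums, at the cost of an additional normal set to $\dom f$. For infinite sums see also \cite{LN,DGV,HKL}. Our purpose is to find the topology in which these series really converge, and to decide when (\ref{conj}) holds beyond $\partial f(\Omega)$ with no additional term.

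Section 2 identifies, in any locally convex space, the sets on which the convergence in (\ref{sub}) is uniform (Theorem \ref{main}). As a consequence, the first question has a positive answer in a Banach space if and only if the space has no complemented copy of $\ell_1$ (Corollary \ref{banach}). Section 3 shows that (H) implies $f^*=G$ on the relative interior of $\dom f^*$ if and only if the Banach space is reflexive (Theorem \ref{refl}). The second question has a negative answer in general, and we characterize the series for which the formula does hold (Theorem \ref{fin}). Section 4 treats entropy minimization with infinitely many constraints.

\section{Convergence of the series of subdifferentials}

Unless more is said, $E$ is a real separated locally convex space with dual $E^*$, and conjugates are taken with respect to the pair $(E,E^*)$. By a \emph{series} we mean proper convex functions $f,f_n$ on $E$ such that $f(x)=\lim_{N}\sum_{n\le N}f_n(x)$ for all $x\in E$. The indicator function of $C$ is $\iota_C$, the closed unit ball of a normed space is $B_E$, and $\|x^*\|_A:=\sup_{u\in A}|\ip{u}{x^*}|$. Sums in $E^*$ are weak$^*$ sums unless stated otherwise.

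A sequence $(x_n^*)$ is \emph{admissible} if $\sum x_n^*$ converges in $E^*$ and $\sum f_n^*(x_n^*)$ converges in $\mathbb{R}$. It is a \emph{selection at $x$} if $x_n^*\in\partial f_n(x)$ for all $n$. Under (H) there are selections at every point of $\Omega$. We use the following known facts.

\begin{theorem}\label{vz}
\emph{(\cite[Ths.~3, 9, Prop.~15]{VZ})}
\emph{(i)} If $x_n^*\in\dom f_n^*$ and $\sum x_n^*=x^*\in E^*$, then $\sum f_n^*(x_n^*)$ exists in $(-\infty,\infty]$ and is at least $f^*(x^*)$.

\emph{(ii)} Let \emph{(H)} hold and $x\in\Omega$. Then $f'_+(x,\cdot)=\sum f'_{n+}(x,\cdot)$. Every selection $(x_n^*)$ at $x$ is admissible and satisfies $\sum f_n^*(x_n^*)=f^*(\sum x_n^*)$. The set of the sums of these selections is $\partial f(x)$.
\end{theorem}

Assume (H), and fix $a\in\Omega$ and a selection $(a_n^*)$ at $a$ with sum $a^*$. Put
\[
g_n(u):=f_n(a+u)-f_n(a)-\ip{u}{a_n^*},\qquad g(u):=f(a+u)-f(a)-\ip{u}{a^*}.
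\]
Then $g=\sum g_n$ and $g_n\ge0=g_n(0)$, and there is an open convex symmetric neighborhood $V$ of $0$ on which $g\le1$. We call $\sum g_n$ the \emph{normalized series}. Note that
\begin{equation}
0\le g_n^*(x_n^*-a_n^*)=f_n^*(x_n^*)+f_n(a)-\ip{a}{x_n^*}\quad\forall x_n^*\in E^*. \label{norm}
\end{equation}

\begin{lemma}\label{adm}
In this setting let $z_n^*:=x_n^*-a_n^*$. Then $(x_n^*)$ is admissible if and only if $c:=\sum g_n^*(z_n^*)<\infty$, and in that case
\[
\sum_{n\ge1}|\ip{u}{z_n^*}|\le c+2\quad\forall u\in V.
\]
\end{lemma}

Proof. If $(x_n^*)$ is admissible, then $c<\infty$ by (\ref{norm}). Let $c<\infty$. The Young--Fenchel inequality gives $|\ip{u}{z_n^*}|\le g_n^*(z_n^*)+g_n(u)+g_n(-u)$, and the estimate follows by summation. Thus $\sum z_n^*$ converges pointwise to a linear functional which is bounded on $V$. Hence $\sum x_n^*$ converges in $E^*$, and $\sum f_n^*(x_n^*)$ converges by (\ref{norm}). \eop

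The next notion goes back, for Banach spaces, to Pe\l czy\'nski \cite{Pel}.

\begin{definition}
A sequence $(z_n^*)\subset E^*$ is \emph{equisummable} if $u\mapsto\sum|\ip{u}{z_n^*}|$ is bounded on a neighborhood of $0$. A nonempty bounded set $A\subset E$ is a \emph{$(V^*)$-set} if every equisummable sequence satisfies
\begin{equation}
\lim_{N\to\infty}\ \sup_{u\in A}\sum_{n\ge N}|\ip{u}{z_n^*}|=0. \label{vstar}
\end{equation}
\end{definition}

Equivalently, $T(A)$ is relatively compact for every continuous linear operator $T:E\to\ell_1$. By Schur's theorem, weakly compact sets are $(V^*)$-sets.

For a convex function $h$ which is finite and continuous at $a$, and for a bounded set $A$, let
\[
\Delta_h(t,u):=\frac{h(a+tu)-h(a)}{t}-h'_+(a,u)\ge0,\qquad
\omega_A(h,a):=\lim_{t\downarrow0}\ \sup_{u\in A}\Delta_h(t,u).
\]
The limit exists because $\Delta_h$ is nondecreasing in $t>0$. In a normed space, $h$ is Fr\'echet differentiable at $a$ if and only if $\partial h(a)$ is a singleton and $\omega_{B_E}(h,a)=0$.

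\begin{theorem}\label{main}
Let $A\subset E$ be nonempty, bounded and symmetric. The following assertions are equivalent, each of \emph{(b)}, \emph{(c)}, \emph{(d)} being required for all series satisfying \emph{(H)}.

\emph{(a)} $A$ is a $(V^*)$-set.

\emph{(b)} For all $a\in\Omega$ and $\varepsilon>0$ there are $N\ge1$ and a neighborhood $U\subset\Omega$ of $a$ such that
\[
\sup_{u\in A}\sum_{n\ge N}|\ip{u}{x_n^*-y_n^*}|\le\varepsilon
\]
whenever $(x_n^*)$ and $(y_n^*)$ are selections at points $x\in U$ and $y\in U$, respectively.

\emph{(c)} If the relation
\begin{equation}
\lim_{N\to\infty}\Big\|\sum_{n\ge N}x_n^*\Big\|_A=0 \label{tail}
\end{equation}
holds for one selection at one point of $\Omega$, then it holds for every admissible sequence, and it holds uniformly over all selections at all points of any compact set $K\subset\Omega$.

\emph{(d)} For every $a\in\Omega$ one has
\[
\sup_{n\ge1}\omega_A(f_n,a)\le\omega_A(f,a)\le\sum_{n\ge1}\omega_A(f_n,a).
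\]
\end{theorem}

Proof. (a) $\Rightarrow$ (b). Normalize the series at $a$. We claim that there are $\delta\in(0,1]$ and $N\ge1$ such that, for every $(z_n^*)\subset E^*$,
\begin{equation}
\sum_{n\ge1}g_n^*(z_n^*)\le\delta\quad\Longrightarrow\quad\sup_{u\in A}\sum_{n\ge N}|\ip{u}{z_n^*}|\le\varepsilon/2. \label{claim}
\end{equation}
Suppose not, and put $N_1:=1$. Given $N_k$, the failure of (\ref{claim}) for $\delta=2^{-k}$ and $N=N_k$ provides a sequence $(z_{k,n}^*)_n$, a point $u_k\in A$ and an integer $N_{k+1}>N_k$ with
\[
\sum_{n\ge1}g_n^*(z_{k,n}^*)\le2^{-k},\qquad\sum_{N_k\le n<N_{k+1}}|\ip{u_k}{z_{k,n}^*}|>\varepsilon/2.
\]
Set $z_n^*:=z_{k,n}^*$ for $N_k\le n<N_{k+1}$. Since $g_n^*\ge0$, we have $\sum g_n^*(z_n^*)\le1$. By Lemma \ref{adm}, $(z_n^*)$ is equisummable. It does not satisfy (\ref{vstar}), and this contradiction proves the claim.

Take $U:=a+\frac{\delta}{2}V$. If $(x_n^*)$ is a selection at $a+v\in U$, then $z_n^*:=x_n^*-a_n^*\in\partial g_n(v)$, and so
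\[
g_n^*(z_n^*)=\ip{v}{z_n^*}-g_n(v)\le g_n(2v)-2g_n(v)\le g_n(2v).
\]
Therefore $\sum g_n^*(z_n^*)\le g(2v)\le\delta g(2v/\delta)\le\delta$. Applying (\ref{claim}) to $(x_n^*-a_n^*)$ and to $(y_n^*-a_n^*)$ we get (b).

(a) $\Rightarrow$ (c). Normalize using a selection $(a_n^*)$ which satisfies (\ref{tail}). If $(x_n^*)$ is admissible, then $(x_n^*-a_n^*)$ is equisummable by Lemma \ref{adm}, so (\ref{vstar}) gives (\ref{tail}) for $(x_n^*)$. This applies to any selection at a point $b\in K$. Given $\varepsilon>0$, assertion (b) at $b$ now yields $N_b$ and a neighborhood $U_b$ of $b$ such that $\|\sum_{n\ge N}x_n^*\|_A\le2\varepsilon$ for all $N\ge N_b$ and all selections at points of $U_b$. Finitely many of the $U_b$ cover $K$.

(b) $\Rightarrow$ (d). By Theorem \ref{vz} (ii), $\Delta_f=\sum\Delta_{f_n}$, which gives the first inequality. Take $\varepsilon,N,U$ as in (b), and $t>0$ so small that $a+tA\subset U$. For $u\in A$ choose selections $(x_n^*)$ at $a+tu$ and $(y_n^*)$ at $a$. Then $\Delta_{f_n}(t,u)\le\ip{u}{x_n^*-y_n^*}$, whence $\Delta_f(t,u)\le\sum_{n<N}\Delta_{f_n}(t,u)+\varepsilon$. Thus $\omega_A(f,a)\le\sum_{n<N}\omega_A(f_n,a)+\varepsilon$, and (d) follows.

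Finally, assume that (a) is false; we show that (c) and (d) are false. There is an equisummable $(z_n^*)$ for which the limit in (\ref{vstar}) is some $\eta>0$. The function $q:=\sum|\ip{\cdot}{z_n^*}|$ is a continuous seminorm.

First take $f_n:=|\ip{\cdot}{z_n^*}|$, so that $f=q$. Choose consecutive finite intervals $I_k$ partitioning the positive integers and points $u_k\in A$ with $\sum_{n\in I_k}|\ip{u_k}{z_n^*}|>\eta/2$. Put $x_n^*:=(\operatorname{sign}\ip{u_k}{z_n^*})z_n^*$ for $n\in I_k$. This is a selection at $0$ which violates (\ref{tail}), while the zero selection at $0$ satisfies (\ref{tail}). So (c) is false.

Next take
\begin{equation}
f_n(x):=\big(\ip{x}{z_n^*}^2+4^{-n}\big)^{1/2}. \label{smooth}
\end{equation}
Since $0\le f\le q+1$, (H) holds with $\Omega=E$. Fix any $a\in E$. Each $f_n$ is a smooth function of $\ip{x}{z_n^*}$, so $f'_{n+}(a,\cdot)$ is linear and $\omega_A(f_n,a)=0$. From $f_n(a+tu)+f_n(a-tu)\ge2t|\ip{u}{z_n^*}|$ we get
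\[
\Delta_f(t,u)+\Delta_f(t,-u)\ge2\sum_{n\ge N}|\ip{u}{z_n^*}|-\frac2t\sum_{n\ge N}f_n(a)\quad\forall N\ge1.
\]
For fixed $t>0$, take the supremum over $u\in A$ and let $N\to\infty$. This gives $\sup_A\Delta_f(t,\cdot)\ge\eta$. Hence $\omega_A(f,a)\ge\eta$, and (d) is false. \eop

\begin{remark}\label{abs}
For a selection $(a_n^*)$ at $a$ one has $|\ip{u}{a_n^*}|\le|f_n(a+u)|+|f_n(a-u)|+|f_n(a)|$. So $(a_n^*)$ is equisummable if $\sum|f_n|$ is bounded near $a$, and then the premise of \emph{(c)} holds for every $(V^*)$-set. In particular, under \emph{(H)} with $f_n\ge0$, the series in \emph{(\ref{sub})} converges in the Mackey topology $\tau(E^*,E)$. In a Banach space it is enough that $\sum|f_n|$ be finite near $a$, by the uniform boundedness principle.
\end{remark}

\begin{corollary}\label{banach}
For a Banach space $E$ the following assertions are equivalent.

\emph{(a)} $E$ has no complemented subspace isomorphic to $\ell_1$.

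\emph{(b)} Whenever \emph{(H)} holds and $\sum|f_n|$ is finite on some nonempty open set, $\sum x_n^*$ converges in norm for every admissible sequence, and
\[
\partial f(x)=\|\cdot\|\text{-}\sum_{n\ge1}\partial f_n(x)\quad\forall x\in\Omega,
\]
the convergence being uniform over all selections at points of any compact subset of $\Omega$.

\emph{(c)} Whenever \emph{(H)} holds and $x\in\Omega$, the function $f$ is Fr\'echet differentiable at $x$ if and only if every $f_n$ is.

If these assertions fail, there is a series of convex $C^\infty$ functions on $E$ whose sum is finite, Lipschitz and nowhere Fr\'echet differentiable.
\end{corollary}

Proof. By theorems of Bessaga and Pe\l czy\'nski \cite{BP}, (a) holds if and only if $E^*$ contains no copy of $c_0$, and this holds if and only if every weakly unconditionally Cauchy series in $E^*$ converges unconditionally in norm. Such series are exactly those with equisummable terms, and their unconditional convergence means (\ref{vstar}) for $A=B_E$. So (a) says that $B_E$ is a $(V^*)$-set.

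In that case (b) follows from Theorem \ref{vz} (ii), Theorem \ref{main} (c) and Remark \ref{abs}. Moreover, by Theorem \ref{vz} (ii), $\partial f(x)$ is a singleton exactly when all $\partial f_n(x)$ are, so (c) follows from Theorem \ref{main} (d). If (a) fails, the two series constructed in the preceding proof for $A=B_E$ disprove (b) and (c), and (\ref{smooth}) gives the last assertion. \eop

This answers \cite[Question 1]{VZ} in every Banach space. The answer is positive, for instance, in reflexive spaces, in Asplund spaces and in all spaces $C(K)$.

\begin{example}
Let $E=\ell_2$. The series with $f_n(x):=x_n^2$ is covered by Corollary \ref{banach}, but not by \cite[Th.~10]{VZ}, since it converges uniformly on no ball. The series of gradients converges uniformly on no ball either, so compact sets cannot be replaced by neighborhoods in \emph{(b)}. For $f_n(x):=x_n-x_{n+1}$ condition \emph{(H)} holds and the series of gradients diverges in norm. So absolute convergence cannot be omitted from \emph{(b)}.
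\end{example}

The result on differentiability carries over to integrals, with no domination, separability or $\sigma$-finiteness assumption.

\begin{corollary}\label{integral}
Let $E$ be a Banach space with no complemented copy of $\ell_1$, let $W\subset E$ be open and convex, and let $(T,\mathcal{T},\mu)$ be a measure space. Let $\varphi_t:W\to\mathbb{R}$ $(t\in T)$ be convex, with $t\mapsto\varphi_t(x)$ integrable for each $x\in W$ and $I:=\int_T\varphi_t\,d\mu(t)$ continuous on $W$. If almost all $\varphi_t$ are Fr\'echet differentiable at $a\in W$, then so is $I$.
\end{corollary}

Proof. We discard the exceptional null set. By the monotonicity of difference quotients and dominated convergence, $I'_+(a,u)=\int_T\ip{u}{\nabla\varphi_t(a)}\,d\mu(t)$. This is linear in $u$, and it is continuous because $I$ is. After translating, rescaling and subtracting affine functions, we may assume that $a=0$, $B_E\subset W$, $\varphi_t\ge0=\varphi_t(0)$ and $\nabla\varphi_t(0)=0$.

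If $I$ is not Fr\'echet differentiable at $0$, there is a countable symmetric set $A\subset B_E$ with $\omega_A(I,0)>0$. The measurable functions $m_j(t):=j\sup_{u\in A}\varphi_t(u/j)$ decrease to $0$ as $j\to\infty$. Let $T_1:=\{m_1=0\}$. The set $T\setminus T_1$ is $\sigma$-finite, being a countable union of sets on which an integrable function is positive. By Egorov's theorem it is, up to a null set, a disjoint union of sets $T_2,T_3,\dots$ of finite measure, on each of which $m_j\to0$ uniformly.

Put $f_n:=\int_{T_n}\varphi_t\,d\mu(t)$ on $W$ and $f_n:=\infty$ elsewhere. On $W$ we have $\sum f_n=I$ and $0\le f_n\le I$, so (H) holds. Also $\omega_A(f_n,0)\le\lim_j\int_{T_n}m_j\,d\mu=0$. As $A$ is a $(V^*)$-set, Theorem \ref{main} (d) gives the contradiction $\omega_A(I,0)=0$. \eop

That Fr\'echet differentiability can be lost in the particular space $\ell_1$ is not new. An example occurs in the work of Correa, Hantoute and P\'erez-Aros on integral functionals (see \cite{CHP,CHP2}), which also treats differentiation under an integrable Lipschitz bound. Compactness of linear operators was used earlier in the study of generic differentiability of convex operators; see \cite{Kir,VeZa}.

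\section{The conjugate of a countable sum beyond $\partial f(\Omega)$}

By Theorem \ref{vz} (i), the infimum defining $G$ may be taken over the admissible sequences, these form a convex set, $G$ is convex, and $f^*\le G$. We write $\ri C$ for the interior of a subset $C$ of a normed space relative to its closed affine hull.

By (\ref{norm}), normalization changes $f^*$ and $G$ by the same translation and the same affine function. So in proofs under (H) we may assume that the series is already normalized: $f_n\ge0=f_n(0)$, $f\le1$ on $V$, $a=0$ and $a_n^*=0$.

We begin with a formula valid on all of $\dom f^*$. It involves the set
\[
D:=\Big\{x\in E\ \Big|\ \sum_{n\ge N}f_n(x)\text{ converges in }\mathbb{R}\text{ for some }N\Big\}\supset\dom f.
\]

\begin{proposition}\label{exact}
If \emph{(H)} holds, then for every $x^*\in\dom f^*$
\begin{equation}
f^*(x^*)=\min\bigg\{\sum_{n\ge1}f_n^*(x_n^*)+\iota_D^*(y^*)\ \Big|\ (x_n^*)\text{ admissible},\ x^*=y^*+\sum_{n\ge1}x_n^*\bigg\}. \label{defect}
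\end{equation}
In particular, if $D=E$, then \emph{(\ref{conj})} holds with attainment on all of $\dom f^*$.
\end{proposition}

Proof. Since $\dom f\subset D$, we have $f^*(x^*)\le f^*(x^*-y^*)+\iota_D^*(y^*)$. With Theorem \ref{vz} (i), this gives the inequality $\le$. Now let the series be normalized and put $r_N:=\sum_{n\ge N}f_n$. As $f_N$ is continuous at $0\in\dom r_{N+1}$, Moreau's theorem gives $r_N^*=f_N^*\square r_{N+1}^*$ with exact inf-convolution. Starting from $w_1^*:=x^*$, we find recursively $x_N^*$ and $w_{N+1}^*=w_N^*-x_N^*$ such that
\[
f^*(x^*)=\sum_{n<N}f_n^*(x_n^*)+r_N^*(w_N^*)\quad\forall N\ge1.
\]
All terms are nonnegative. So $(x_n^*)$ is admissible by Lemma \ref{adm}, and $w_N^*\to y^*:=x^*-\sum x_n^*$ weakly$^*$. For $u\in D$ we have $r_N^*(w_N^*)\ge\ip{u}{w_N^*}-r_N(u)\to\ip{u}{y^*}$. Hence $f^*(x^*)\ge\sum f_n^*(x_n^*)+\iota_D^*(y^*)$. \eop

With $\dom f$ in place of $D$, (\ref{defect}) is essentially the conjugate form of \cite[Th.~2]{CHP}. The use of $D$ makes it contain both the case of finite sums and the case of a finite-valued $f$ (for the latter see \cite{Val,LN}). The main issue is whether $y^*$ can be dispensed with when $D\ne E$.

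\begin{lemma}\label{biconj}
If $G\not\equiv\infty$, then $\sum f_n^{**}(x)$ exists in $(-\infty,\infty]$ and equals $G^*(x)$ for all $x\in E$. If \emph{(H)} holds, then $G\not\equiv\infty$ and $\sum f_n^{**}=f^{**}$; consequently, $f^*$ is the weak$^*$ lower semicontinuous hull of $G$.
\end{lemma}

Proof. Let $(b_n^*)$ be admissible and put $\beta_n:=\ip{x}{b_n^*}-f_n^*(b_n^*)$. The series $\sum\beta_n$ converges and $\beta_n\le f_n^{**}(x)$, so $\sum f_n^{**}(x)$ exists in $(-\infty,\infty]$. Now $G^*(x)$ is the supremum of $\sum[\ip{x}{x_n^*}-f_n^*(x_n^*)]$ over the admissible sequences, hence $G^*(x)\le\sum f_n^{**}(x)$. Taking arbitrary $x_n^*\in\dom f_n^*$ for $n\le N$ and $x_n^*=b_n^*$ for $n>N$, we get $G^*(x)\ge\sum_{n\le N}f_n^{**}(x)+\sum_{n>N}\beta_n$. Let $N\to\infty$.

Under (H), let the series be normalized; then $G(0)=0$. If $h$ is $f$ or one of the $f_n$, then $h$ is continuous at $0$, and so $h^{**}(x)=\lim_{t\uparrow1}h(tx)$. The map $t\mapsto h(tx)$ is nonnegative and nondecreasing on $[0,1]$. By monotone convergence, $f^{**}=\sum f_n^{**}$. Thus $G^{**}=f^*$, and the last assertion follows from the Fenchel--Moreau theorem. \eop

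\begin{theorem}\label{refl}
For a Banach space $E$ the following assertions are equivalent.

\emph{(a)} $E$ is reflexive.

\emph{(b)} For every series satisfying \emph{(H)} one has $f^*=G$ on $\ri(\dom f^*)$.

\emph{(c)} One has $f^*=G$ for every series of finite, continuous, nonnegative functions which satisfies \emph{(H)} and $\dom f^*=E^*$.
\end{theorem}

Proof. (a) $\Rightarrow$ (b). We use the convex series argument known from the theory of ideally convex sets (Lifshits \cite{Lif}); Lemma \ref{adm} is what makes it applicable to $G$. Let the series be normalized. Then $0\in\dom f^*$, and the closed affine hull $Y$ of $\dom f^*$ is a Banach space containing $\dom G$. Put
\[
C:=\{(y^*,s)\in Y\times\mathbb{R}\mid G(y^*)<s\}.
\]
This set is convex, so by reflexivity its norm closure $\cl C$ is also its weak$^*$ closure. By Lemma \ref{biconj}, $\cl C=\operatorname{epi}f^*$.

Let $x^*\in\ri(\dom f^*)$, $t>f^*(x^*)$ and $w:=(x^*,t)$. The lower semicontinuous convex function $f^*|_Y$ is continuous on the interior of its domain. So $\cl C$ contains a closed ball of $Y\times\mathbb{R}$ with center $w$ and radius $2r>0$. Put $d_0:=0$. Given $d_{k-1}\in Y\times\mathbb{R}$ with $\|d_{k-1}\|\le r$, choose $c_k=(y_k^*,t_k)\in C$ such that $d_k:=w+2d_{k-1}-c_k$ has norm at most $r$. Then $\|c_k-w\|\le3r$ and $2^{-k}(c_k-w)=2^{1-k}d_{k-1}-2^{-k}d_k$. Therefore
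\[
x^*=\sum_{k\ge1}2^{-k}y_k^*,\qquad t=\sum_{k\ge1}2^{-k}t_k,\qquad M:=\sup_kt_k<\infty.
\]
For each $k$ take an admissible $(x_{k,n}^*)_n$ with sum $y_k^*$ and $\sum_nf_n^*(x_{k,n}^*)<t_k$. By Lemma \ref{adm},
\begin{equation}
\sum_{n\ge1}|\ip{u}{x_{k,n}^*}|\le M+2\quad\forall u\in V,\ \forall k\ge1. \label{unif}
\end{equation}
In particular the $x_{k,n}^*$ are bounded in norm, so $x_n^*:=\sum_k2^{-k}x_{k,n}^*$ is well defined. By (\ref{unif}) and Fubini's theorem, $\sum_nx_n^*=\sum_k2^{-k}y_k^*=x^*$. Averaging the inequalities $\ip{u}{x_{k,n}^*}-f_n(u)\le f_n^*(x_{k,n}^*)$ over $k$ gives $f_n^*(x_n^*)\le\sum_k2^{-k}f_n^*(x_{k,n}^*)$. All these terms are nonnegative, and so
\[
G(x^*)\le\sum_{n\ge1}f_n^*(x_n^*)\le\sum_{k\ge1}2^{-k}t_k=t.
\]
Letting $t\downarrow f^*(x^*)$ we obtain $G(x^*)=f^*(x^*)$.

The implication (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Suppose that $E$ is not reflexive. It then has a separable nonreflexive closed subspace $F$; take $\varphi\in F^{**}\setminus F$. By the Krein--\v{S}mulian theorem, $B_{F^*}\cap\ker\varphi$ is not weak$^*$ closed. Since $B_{F^*}$ is weak$^*$ metrizable, there are $b_n\in B_{F^*}\cap\ker\varphi$ converging weakly$^*$ to some $b$ with $\varphi(b)\ne0$. Extend $b_n$ to $y_n^*\in B_{E^*}$ and let $y^*$ be a weak$^*$ cluster point of $(y_n^*)$; then $y^*|_F=b$. Let $Z$ be the norm-closed span of the $y_n^*$. The bounded functional $x^*\mapsto\varphi(x^*|_F)$ vanishes on $Z$ but not at $y^*$, so $d:=\operatorname{dist}(y^*,Z)>0$. Define
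\[
f_1(x):=\tfrac12\|x\|^2,\qquad f_{n+1}(x):=\max\{\ip{x}{y_n^*}-1,\,0\}\quad(n\ge1).
\]
Since $f=f_1$ on $B_E$, (H) holds. Since $f^*\le f_1^*=\frac12\|\cdot\|^2$, we have $\dom f^*=E^*$. If $x\in\dom f$, then $\limsup_n\ip{x}{y_n^*}\le1$, whence $\ip{x}{y^*}\le1$. Thus $f^*(sy^*)\le s$ for all $s>0$.

On the other hand, $f_{n+1}$ vanishes on $B_E$ and on $\ker y_n^*$. So $f_{n+1}^*\ge\|\cdot\|$ and $\dom f_{n+1}^*\subset\mathbb{R}y_n^*$. If $(x_n^*)$ is admissible with sum $sy^*$, it follows that $\sum_{n\ge2}x_n^*$ converges absolutely to an element of $Z$, and hence $\|x_1^*\|\ge sd$. Consequently
\[
G(sy^*)\ge s^2d^2/2>s\ge f^*(sy^*)\quad\text{for }s>2/d^2,
\]
and (c) fails. \eop

By Corollary \ref{banach}, if $E$ is reflexive and $\sum|f_n|$ is finite on a nonempty open set, the infimum in (b) may be taken over norm convergent series.

\begin{remark}
The infimum in \emph{(b)} need not be attained \cite[Prop.~17]{VZ}. The set $\ri(\dom f^*)$ cannot be replaced by $\dom f^*$, as is shown by the points $(0,v)$, $v>0$, in \cite[Sect.~4]{VZ}. Nor can \emph{(H)} be dropped, even for two nonnegative lower semicontinuous terms. Indeed, take closed subspaces $M_1,M_2\subset\ell_2$ with $M_1^\perp+M_2^\perp$ dense and not closed, $f_i:=\iota_{M_i}$ for $i=1,2$, and $f_n:=0$ for $n\ge3$. Then $f^*=0$, while $G=\iota_{M_1^\perp+M_2^\perp}$.
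\end{remark}

In finite dimensions one can describe all the series for which the formula holds.

\begin{theorem}\label{fin}
Consider any series on $E=\mathbb{R}^p$. Then $f^*=G$ on $\ri(\dom f^*)$ if and only if there is an admissible sequence and $f^{**}=\sum f_n^{**}$. This is the case if $\operatorname{int}(\dom f)\ne\emptyset$, and also if all $f_n$ are lower semicontinuous and nonnegative. If all $f_n$ are lower semicontinuous, then either $G\equiv\infty$ or $f^*=G$ on $\ri(\dom f^*)$.
\end{theorem}

Proof. If the two conditions hold, then $\cl G=f^*$ by Lemma \ref{biconj}. The proper convex function $G$ agrees with $\cl G$ on $\ri(\dom G)=\ri(\dom\cl G)$ (see \cite[\S7]{Roc}), which proves sufficiency. Conversely, let $f^*=G$ on the nonempty set $Q:=\ri(\dom f^*)$. Then $G\not\equiv\infty$ and $f^*\le G\le f^*+\iota_Q$. The two outer functions have the same closure, so $G^*=f^{**}$, and Lemma \ref{biconj} gives $f^{**}=\sum f_n^{**}$.

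If $\operatorname{int}(\dom f)\ne\emptyset$, then (H) holds automatically and Lemma \ref{biconj} applies. If the $f_n$ are lower semicontinuous and $G\not\equiv\infty$, then $f=\sum f_n^{**}=G^*$, so $f^{**}=f=\sum f_n^{**}$. Finally, if $f_n\ge0$, the zero sequence is admissible, because $-f_n(x)\le f_n^*(0)\le0$ for $x\in\dom f$. \eop

\begin{example}
On $\mathbb{R}$ let $f_{2n-1}(x):=x$ and $f_{2n}(x):=nx^2$. Then $f=\iota_{\{0\}}$ and $f^*=0$ on $\mathbb{R}$. Since $\dom f_{2n-1}^*=\{1\}$, no sequence is admissible, and $G\equiv\infty$. So \cite[Question 2]{VZ}, as posed, has a negative answer even for polynomials.
\end{example}

The equality $f^*=G$ outside $\partial f(\Omega)$ was obtained for particular exponential series in one or two variables in \cite[Props.~17, 18]{VZ} and \cite{Zal}. A related effect of nonreflexivity was found by Correa, Hantoute and L\'opez \cite[Ex.~3]{CHL}: in each nonreflexive dual Banach space, some infinite linear program has a gap with its biconjugate relaxation.

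\section{An application to entropy minimization with infinitely many constraints}

Let $E$ be a reflexive Banach space, $p_n>0$ and $e_n^*\in E^*\setminus\{0\}$. For $b^*\in E^*$ consider the problem
\[
(P)\qquad\text{minimize }\sum_{n\ge1}u_n\Big(\ln\frac{u_n}{p_n}-1\Big)\quad\text{subject to }u_n\ge0,\quad\|\cdot\|\text{-}\sum_{n\ge1}u_ne_n^*=b^*,
\]
where $0\ln0:=0$. Put $f_n(x):=p_n\exp\ip{x}{e_n^*}$ and $f:=\sum f_n$, and assume that $\Omega\neq\emptyset$. Since $f$ is lower semicontinuous, (H) holds. By Corollary \ref{banach}, the partition function $f$ is Fr\'echet differentiable on $\Omega$.

\begin{proposition}\label{entropy}
Let $b^*\in\ri(\dom f^*)$. Then the value of $(P)$ is $f^*(b^*)$, and $b^*\in\partial f(x)$ for some $x\in E$. For such an $x$ put $\overline{u}_n:=p_n\exp\ip{x}{e_n^*}$. The series $\sum\overline{u}_ne_n^*$ converges in norm. Problem $(P)$ has a solution if and only if the sum of this series is $b^*$, and then $(\overline{u}_n)$ is the only solution.
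\end{proposition}

Proof. One has $f_n^*(se_n^*)=s(\ln(s/p_n)-1)$ for $s\ge0$, and $f_n^*=\infty$ off this ray. By Corollary \ref{banach}, the admissible sequences with sum $b^*$ are exactly the $(u_ne_n^*)$ with $(u_n)$ feasible for $(P)$ and of finite cost. So the value of $(P)$ is $G(b^*)$, which equals $f^*(b^*)$ by Theorem \ref{refl}.

The function $f^*$ is continuous at $b^*$ relative to the closed affine hull of its domain. By the Hahn--Banach theorem and reflexivity there is $x\in\partial f^*(b^*)$, that is, $b^*\in\partial f(x)$. For any minimizer $((x_n^*),y^*)$ in (\ref{defect}) at $b^*$ we have
\[
0=f(x)+f^*(b^*)-\ip{x}{b^*}=\sum_{n\ge1}\big[f_n(x)+f_n^*(x_n^*)-\ip{x}{x_n^*}\big]+\big[\iota_D^*(y^*)-\ip{x}{y^*}\big].
\]
Each bracket is nonnegative, hence zero. Thus $x_n^*=\nabla f_n(x)=\overline{u}_ne_n^*$ for all $n$. This sequence is therefore admissible, and its series converges in norm. The solutions of $(P)$ correspond to the minimizers in (\ref{defect}) with $y^*=0$, which gives the last assertion. \eop

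\begin{example}
Let $E=\ell_2$, let $(d_n)$ be dense in the unit sphere, and take $e_n^*:=nd_n$ and $p_n:=n^{-3}e^{-n}$. Then $f_n(x)=n^{-3}\exp\big(n(\ip{x}{d_n}-1)\big)$, so $\dom f=B_E$ and $\dom f^*=\ell_2$. For $x\in B_E$ we have $\sum\|\nabla f_n(x)\|\le\pi^2/6$. Hence $\partial f(\Omega)$, the set covered by \cite[Prop.~15 (v)]{VZ}, is bounded. By Proposition \ref{entropy}, the value of $(P)$ is $f^*(b^*)$ for every $b^*\in\ell_2$, although $(P)$ has no solution when $\|b^*\|>\pi^2/6$. Truncation, as used in \cite[Prop.~17]{VZ}, cannot give this result: finitely supported feasible sequences exist only for $b^*$ in the linear span of the $d_n$, which is a meager set.
\end{example}

\begin{thebibliography}{99}

\bibitem{BP} C. Bessaga, A. Pe\l czy\'nski, On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958), 151--164.

\bibitem{CHL} R. Correa, A. Hantoute, M. A. L\'opez, Relaxation in infinite convex programming under Slater-type regularity conditions, arXiv:2602.05457.

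\bibitem{CHP} R. Correa, A. Hantoute, P. P\'erez-Aros, Characterizations of the subdifferential of convex integral functions under qualification conditions, J. Funct. Anal. 277 (2019), 227--269; arXiv:1804.10705.

\bibitem{CHP2} R. Correa, A. Hantoute, P. P\'erez-Aros, Sequential and exact formulae for the subdifferential of nonconvex integral functionals, arXiv:1803.05521.

\bibitem{DGV} N. Dinh, M. A. Goberna, M. Volle, Duality for the robust sum of functions, arXiv:1811.02522.

\bibitem{HKL} A. Hantoute, A. Y. Kruger, M. A. L\'opez, Optimality conditions and subdifferential calculus for infinite sums of functions, arXiv:2409.00573.

\bibitem{Kir} N. K. Kirov, Generic Fr\'echet differentiability of convex operators, Proc. Amer. Math. Soc. 94 (1985), 97--102.

\bibitem{LN} G. Li, K. F. Ng, On extension of Fenchel duality and its application, SIAM J. Optim. 19 (2008), 1489--1509.

\bibitem{Lif} E. A. Lifshits, Ideally convex sets, Funct. Anal. Appl. 4 (1970), 330--331.

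\bibitem{Pel} A. Pe\l czy\'nski, Banach spaces on which every unconditionally converging operator is weakly compact, Bull. Acad. Polon. Sci. 10 (1962), 641--648.

\bibitem{Roc} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Val} M. Valadier, Int\'egration de convexes ferm\'es notamment d'\'epigraphes. Inf-convolution continue, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle 4 (1970), 57--73.

\bibitem{VZ} C. Vall\'ee, C. Z\u{a}linescu, Series of convex functions: subdifferential, conjugate and applications to entropy minimization, J. Convex Anal. 23 (2016), 1137--1160. Statements are numbered as in arXiv:1506.01216.

\bibitem{VeZa} L. Vesel\'y, L. Zaj\'{\i}\v{c}ek, On differentiability of convex operators, J. Math. Anal. Appl. 402 (2013), 12--22.

\bibitem{Zal} C. Z\u{a}linescu, On the entropy minimization problem in Statistical Mechanics, arXiv:1601.02527.

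\bibitem{Zhe} X. Y. Zheng, A series of convex functions on a Banach space, Acta Math. Sinica (N.S.) 14 (1998), 77--84.

\end{thebibliography}

\end{document}
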